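\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\win}{\mathsf{win}}
\newcommand{\att}[3]{\mathrm{Attr}_{#1}^{#2}(#3)}
\DeclareMathOperator{\occ}{Occ}
\DeclareMathOperator{\infi}{Inf}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{Playing Muller Games in $O(n^2\log n)$ Moves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many moves of a Muller game on $n$ vertices must a referee watch before the play can be stopped without changing who has a winning strategy? Fearnley and Zimmermann showed that $3^n$ moves are enough. We lower this to $n^2(\lceil\log_2 n\rceil+8)$. Our referee knows the vertices and their owners, but neither the edges nor the winning condition. He ends the play either by naming a set of vertices, whose owner wins, or by ruling against one of the players. For referees with these verdicts and no access to the winning condition, the bound is optimal up to a constant factor, even if they know the edges. For the narrower class of referees who must name the vertex set of a segment of the play, which includes those based on scores, we lower the bound to $2^{n+1}$ and show that exponentially many moves are necessary.
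\end{abstract}

\section{Introduction}

A Muller game is played forever. Two players push a token along the edges of a finite graph, every set of vertices belongs to one of them, and the play goes to the owner of the set of vertices that recur infinitely often. McNaughton~\cite{M00} asked whether a referee can end such a play early. The referee's criterion is \emph{sound} if the player who can win the shortened game is always the one who can win the infinite game. We ask how soon a sound criterion can stop.

The question is only meaningful if the referee's knowledge is limited, since a referee who knows the whole game can solve it before the first move. McNaughton's referee keeps a \emph{score} for each set $F$ of vertices, which counts how often all of $F$ has been seen since the token was last outside $F$. When some score is high enough, he names that set, and its owner wins. He never inspects the edges, and the winning condition is consulted once, after the play has ended. Fearnley and Zimmermann~\cite{FZ10,FZ12} proved that a score of $3$ is high enough. This stops every play on $n$ vertices within $3^n$ moves, which is the best previous bound we know of.

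Scores are slow because the losing player can keep resetting them. However, a referee learns edges by watching the play, and he can order the players to move along edges he has seen. A player who has stayed in her winning region loses nothing by obeying. In this way the referee can bring the token back to a vertex and ask its owner a question, which is answered by the next move. Our main criterion consists of $O(n\log n)$ such questions.

\paragraph{Our contribution.}
We give a sound criterion that stops every play within $n^2(\lceil\log_2 n\rceil+8)$ moves (Theorem~\ref{thm_main}). The game is played on the original arena, and the players communicate only by moving the token. Like the criterion of~\cite{FZ10}, ours is computable in polynomial time and depends on neither the edges nor the winning condition. It differs in two respects: it takes into account who made each move, and it may rule against a player directly instead of naming a set.

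We prove a matching lower bound of $\Omega(n^2\log n)$ for all criteria that name a set or a winner without access to the winning condition (Theorem~\ref{thm_lower}). It holds even for criteria designed for one fixed arena. If the referee is given the winning condition but not the edges, he still needs $n^2/4$ moves (Lemma~\ref{lem_quadratic}).

We also improve the result of~\cite{FZ10} without using either of the two extra liberties. A criterion that ignores the owners of the vertices, and always names the vertex set of a cycle just played, can stop in fewer than $2^{n+1}$ moves (Theorem~\ref{thm_cycle}). Criteria of this form need exponentially many moves (Lemma~\ref{lem_exp}), so a polynomial bound requires more general verdicts.

\paragraph{Related work.}
Scores have been used to reduce Muller games to safety games~\cite{NRZ12} and to shorten pushdown parity games~\cite{FrZ12}. Games that end at the first repeated vertex are studied in~\cite{AR14,Zy26}.

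The closest precursor of our main criterion is the trap-depth game of Grinshpun, Phalitnonkiat, Rubin, and Tarfulea~\cite{GPRT14}, which builds on the algorithms of McNaughton~\cite{M93} and Zielonka~\cite{Z98}. That game has no token: the players alternately choose smaller and smaller traps of a known arena. The second phase of our criterion is a version of it. What we add is a way to conduct it through moves of the token, before a referee who cannot see whether a set is a trap.

Our lower bound views a pair of strategies as a communication protocol, in the spirit of Karchmer and Wigderson~\cite{KW90}. We analyze the protocol by the simulation method of Raz and McKenzie~\cite{RM99}, in the density-based form developed in~\cite{GPW17,LMMPZ22}; see~\cite{CKLM18} for simulation with unequal communication budgets. To embed the communication problem in a Muller game we use the write-once memory codes of Rivest and Shamir~\cite{RS82}. We prove the versions of these tools that we need.

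\medskip
Section~\ref{sec_def} recalls Muller games and their traps, and Section~\ref{sec_crit} defines criteria. Section~\ref{sec_cycle} treats criteria that name a segment of the play. The main theorem is proved in Section~\ref{sec_main} and its optimality in Section~\ref{sec_lower}. Section~\ref{sec_conc} lists open questions.

\section{Definitions}
\label{sec_def}

We write $[m]=\{1,\dots,m\}$. The set of letters of a word $w$ is $\occ(w)$, and the set of letters that occur infinitely often in an infinite word $\rho$ is $\infi(\rho)$.

An \emph{arena} $G=(V,V_0,V_1,E)$ is a finite directed graph without dead ends whose vertices are partitioned into $V_0$ and $V_1$. Throughout, $n=|V|$, and the vertices are numbered from $0$ to $n-1$. At a vertex of $V_i$, Player~$i$ chooses the next edge. A \emph{winning condition} is a partition $(\F_0,\F_1)$ of $2^V$. In the \emph{Muller game} $(G,\F_0,\F_1)$, an infinite path $\rho$ is won by Player~$i$ if $\infi(\rho)\in\F_i$. Strategies may depend on the whole history. The \emph{winning region} $W_i$ is the set of vertices from which Player~$i$ has a winning strategy.

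\begin{theorem}[\cite{GH82,M93}]
In every Muller game, $W_0$ and $W_1$ partition $V$.
\end{theorem}

A \emph{subarena} is a non-empty set $X\subseteq V$ in which every vertex has a successor in $X$. We write $W_i(X)$ for the winning region of Player~$i$ in the game on the induced arena $G[X]$, and say that Player~$i$ \emph{wins $X$} if $W_i(X)=X$. An \emph{$i$-trap in $X$} is a subarena $Y\subseteq X$ such that no vertex of $Y\cap V_i$ has a successor in $X\setminus Y$.

For $U\subseteq X$, the \emph{attractor} $\att{i}{X}{U}$ consists of the vertices from which Player~$i$ can force a visit to $U$ in $G[X]$. The \emph{rank} of such a vertex is the least number of moves in which she can do so. Under her positional \emph{attractor strategy}, every move in $G[X]$ from a vertex of positive rank lowers the rank. The following facts are standard~\cite{Z98}, and we use them without further mention.

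\begin{lemma}
Let $X$ be a subarena.
\begin{enumerate}
\item If $Y$ is an $i$-trap in $X$, then every $i$-trap in $Y$ is an $i$-trap in $X$.
\item If Player~$i$ wins $X$, then she wins every $i$-trap in $X$.
\item If $W_i(X)$ is non-empty, then it is a $(1-i)$-trap in $X$ and Player~$i$ wins it.
\item If $X\setminus\att{i}{X}{U}$ is non-empty, then it is an $i$-trap in $X$.
\end{enumerate}
\end{lemma}

The next lemma is implicit in~\cite{M93,Z98} and underlies the trap-depth game~\cite{GPRT14}. We include its proof because all three of our theorems rest on it.

\begin{lemma}\label{lem_trap}
If Player~$i$ wins $X$, then she wins some $(1-i)$-trap $Y$ in $X$ with $Y\in\F_i$.
\end{lemma}

\begin{proof}
The set $X$ is a $(1-i)$-trap in itself. Let $Y$ be a minimal $(1-i)$-trap in $X$ that Player~$i$ wins. For $v\in Y$ put $Y_v=Y\setminus\att{1-i}{Y}{\{v\}}$. If $Y_v$ is non-empty, then $W_i(Y_v)=\emptyset$ by minimality, so Player~$1-i$ wins $Y_v$.

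Suppose that $Y\in\F_{1-i}$. Let Player~$1-i$ take the vertices of $Y$ as targets in cyclic order. While his target is $v$, he follows a winning strategy for $G[Y_v]$ as long as the token is in $Y_v$. Once it is outside $Y_v$, he attracts it to $v$, and after one further move he passes to the next target. If the target changes only finitely often, he wins by his strategy for some $Y_v$. Otherwise the infinity set is $Y$. Thus he wins in $G[Y]$, a contradiction.
\end{proof}

\section{Criteria and Finite-time Muller Games}
\label{sec_crit}

Fix the vertex set $V$ and its partition $(V_0,V_1)$.

\begin{definition}[Criterion]\label{def_crit}
A \emph{criterion} is a partial function $R\colon V^+\to 2^V\cup\{\win_0,\win_1\}$ such that every word in $V^\omega$ has a prefix on which $R$ is defined. In the \emph{finite-time Muller game} $(G,\F_0,\F_1,R)$, a play stops at the first prefix $w$ on which $R$ is defined. Player~$i$ wins it if $R(w)\in\F_i$ or $R(w)=\win_i$.
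\end{definition}

We say that the referee \emph{names} $F$ if $R(w)=F$, and that Player~$1-i$ \emph{loses} if $R(w)=\win_i$. The \emph{duration} of $R$ on $G$ is the largest number of moves in a play of the finite-time game.

\begin{definition}[Soundness]
A criterion $R$ is \emph{sound for $G$} if, for every winning condition $(\F_0,\F_1)$, the games $(G,\F_0,\F_1)$ and $(G,\F_0,\F_1,R)$ have the same winning regions. It is \emph{sound} if it is sound for every arena with vertex partition $(V_0,V_1)$.
\end{definition}

So a sound criterion is a single function that works for all edge relations and all winning conditions. By determinacy, soundness follows once we show that each Player~$i$ wins the finite-time game from every vertex of $W_i$.

The \emph{score} of a non-empty set $F$ in $w$ is the largest $k$ such that $w$ has a suffix $x_1\cdots x_k$ with $\occ(x_j)=F$ for all $j$. In our terminology, the result to be improved reads as follows.

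\begin{theorem}[\cite{FZ10}]\label{thm_fz}
The criterion that names the first set to reach score $3$ is sound and has duration at most $3^n$.
\end{theorem}

A quadratic number of moves is unavoidable, even for a criterion that has to handle only one winning condition.

\begin{lemma}\label{lem_quadratic}
Let $n\ge3$, $V_0=V$, and $\F_0=\{V\}$. If $R$ preserves the winning regions for this condition on every arena, then it has duration at least $n^2/4$ on some arena.
\end{lemma}

\begin{proof}
Let $L=\lfloor n/2\rfloor$. Take a path $p_1\cdots p_L$, and add edges $(p_L,q)$ and $(q,p_1)$ for each of the other $n-L\ge2$ vertices $q$. Player~$0$ wins the Muller game, so she wins some stopped play $w$ from $p_1$. If $w$ missed a vertex $q$, she could also produce $w$ in the arena without the edge $(p_L,q)$, where she loses the Muller game. Hence $w$ visits every $q$, which takes at least $(n-L)(L+1)-1\ge n^2/4$ moves.
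\end{proof}

\section{Criteria That Name a Segment of the Play}
\label{sec_cycle}

Call $R$ a \emph{segment criterion} if each of its values $R(w)$ is $\occ(x)$ for some non-empty infix $x$ of $w$. Criteria based on scores are of this kind. This section improves Theorem~\ref{thm_fz} within that class and then shows the limits of the class.

\begin{definition}[Confirmation]
A word $\rho_0\cdots\rho_c$ \emph{confirms} $F$ if there are $a\le b<c$ with $\rho_b=\rho_c$ and $\occ(\rho_a\cdots\rho_b)=\occ(\rho_b\cdots\rho_c)=F$. We call $\rho_b\cdots\rho_c$ the \emph{confirming cycle}.
\end{definition}

\begin{theorem}\label{thm_cycle}
Player~$i$ has a strategy from $W_i$ under which no prefix of a play confirms a set in $\F_{1-i}$. The criterion that stops at the first confirmation and names a confirmed set is therefore sound. Its duration is less than $2^{n+1}$.
\end{theorem}

If $x_1x_2x_3$ witnesses a score of $3$ for $F$, then $F$ is confirmed by taking $b$ at the end of $x_1$ and $c$ inside $x_3$. So this criterion never stops later than that of Theorem~\ref{thm_fz}, and the strategy keeps the opponent's scores at most $2$, as in~\cite{FZ10}. It is Zielonka's recursive strategy, with targets chosen by latest appearance~\cite{GH82}. As in~\cite{FZ10}, the recursive strategies are given the history that precedes them.

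\begin{lemma}\label{lem_strategy}
Suppose that Player~$i$ wins $X$. There is a function $\sigma_X$, mapping each word in $V^*(X\cap V_i)$ to a successor in $X$ of its last vertex, with the following property. Let $\rho_0\cdots\rho_c$ confirm $F$, with a confirming cycle $\rho_b\cdots\rho_c$ that is a path in $G[X]$. If $\rho_{m+1}=\sigma_X(\rho_0\cdots\rho_m)$ whenever $b\le m<c$ and $\rho_m\in V_i$, then $F\in\F_i$.
\end{lemma}

\begin{proof}
We use induction on $|X|$.

First let $X\in\F_i$. The \emph{target} of a word is the vertex $z\in X$ whose last occurrence is earliest. Vertices that do not occur count as earliest, and ties are broken by number. Let $X_z=X\setminus\att{i}{X}{\{z\}}$, which is empty or won by Player~$i$. On a word with target $z$, the function $\sigma_X$ follows $\sigma_{X_z}$ in $X_z$, moves anywhere in $X$ at $z$, and follows the attractor strategy elsewhere.

If $F=X$, we are done. Otherwise, for $b\le m\le c$, the infix $\rho_a\cdots\rho_m$ contains all of $F$ and nothing of $X\setminus F$. So the target is one fixed vertex $z\in X\setminus F$ throughout the confirming cycle. The cycle avoids the attractor of $z$, because a vertex of least rank on it would be followed on it by a vertex of smaller rank. Thus the cycle lies in $X_z$ and follows $\sigma_{X_z}$, and induction applies.

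Now let $X\in\F_{1-i}$. Take $Y$ from Lemma~\ref{lem_trap}, so that $Y\subsetneq X$, and let $Z=X\setminus\att{i}{X}{Y}$, which is empty or won by Player~$i$. Let $\sigma_X$ follow $\sigma_Y$ in $Y$, $\sigma_Z$ in $Z$, and the attractor strategy elsewhere. If the confirming cycle meets the attractor, then it meets $Y$ by the same rank argument. It cannot leave $Y$, so it lies in $Y$. Otherwise it lies in $Z$. Induction applies in both cases.
\end{proof}

\begin{lemma}\label{lem_length}
Let $f(n)$ be the greatest length of a word over $n$ letters no prefix of which confirms a set. Then $f(n)<2^{n+1}$.
\end{lemma}

\begin{proof}
Call such words \emph{free}. Infixes of free words are free, $f$ is monotone, and $f(1)=1$. We show that for $n\ge2$,
\begin{equation}\label{eq_rec}
f(n)\le 2f(n-1)+f(\lfloor n/2\rfloor).
\end{equation}
Let $w$ be free. We may assume that it contains all $n$ letters. Write $w=xu$, where $x$ is the longest prefix that misses a letter, and let $u=u_1\cdots u_m$. Then $|x|\le f(n-1)$. Since $xu_1$ contains all letters, no infix of $u$ with equal first and last letter contains all letters. If $u$ misses a letter, then $|w|\le2f(n-1)$.

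Otherwise let $q$ be least such that $u_1\cdots u_q$ contains all letters, and let $p$ be greatest such that $u_p\cdots u_m$ does. Put $U=\occ(u_1\cdots u_p)$ and $U'=\occ(u_q\cdots u_m)$. We have $u_1\notin U'$, and hence $p<q$.

Suppose that $U$ meets $U'$. Take the least $p'\le p$ with $u_{p'}\in U'$, and some $q'\ge q$ with $u_{q'}=u_{p'}$. The infix $u_{p'}\cdots u_{q'}$ misses some letter. This letter occurs before position $p'$, by the choice of $q$, and after position $q'$, by the choice of $p$. That contradicts the minimality of $p'$.

So one of $U$ and $U'$ has at most $\lfloor n/2\rfloor$ elements. Each of $u_{p+1}\cdots u_m$ and $u_1\cdots u_{q-1}$ misses a letter, and therefore $|u|\le f(\lfloor n/2\rfloor)+f(n-1)$. This proves~\eqref{eq_rec}.

From~\eqref{eq_rec} we first get $f(j)\le3^{j-1}$, and then
\[
\frac{f(n)}{2^n}\le\frac12+\sum_{m=2}^n\frac{f(\lfloor m/2\rfloor)}{2^m}
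<\frac12+\frac32\sum_{j\ge1}\frac{3^{j-1}}{4^j}=2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_cycle}]
Apply Lemma~\ref{lem_strategy} to $X=W_i$, which the opponent cannot leave. A stopped play has at most $f(n)+1$ vertices, so Lemma~\ref{lem_length} bounds the duration.
\end{proof}

No segment criterion achieves a subexponential bound. The losing player can stall by following the word that is used in~\cite{FZ10} to avoid a score of $2$.

\begin{lemma}\label{lem_exp}
For every $m\ge1$ there is an arena $G$ with $3m+1$ vertices on which every segment criterion that is sound for $G$ has duration greater than $3(2^m-1)$.
\end{lemma}

\begin{proof}
From a vertex $h$, Player~$1$ moves to one of $c_1,\dots,c_m$. From $c_j$, Player~$0$ moves to $a_j$ or $b_j$, both of which lead back to $h$. The vertices $a_j,b_j,c_j$ have \emph{level} $j$. Let $F\in\F_0$ if there is a $j$ such that $F$ contains $a_j$ and $b_j$ and no vertex of higher level. Player~$0$ wins the Muller game by alternating at every $c_j$.

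Starting at $h$, let Player~$1$ choose the levels according to the word $w_m$, where $w_1=1$ and $w_j=w_{j-1}\,j\,w_{j-1}$. This word has length $2^m-1$, and in each of its non-empty infixes the largest letter occurs once. So during the first $3(2^m-1)$ moves, no infix of the play has its vertex set in $\F_0$. If the duration were at most this number, Player~$1$ would win the finite-time game.
\end{proof}

\section{Stopping a Play After Polynomially Many Moves}
\label{sec_main}

We now come to the main result. Let $\ell=\lceil\log_2n\rceil$.

\begin{theorem}\label{thm_main}
For every vertex partition $(V_0,V_1)$ there is a sound criterion whose duration on every arena is at most $n^2(\ell+8)$. It is computable in polynomial time from the partition and the play.
\end{theorem}

We describe the criterion as a procedure in which the referee gives instructions. Each instruction is determined by the play so far, so the players can work it out for themselves, and the procedure defines a function $R$ as in Definition~\ref{def_crit}. It has two phases. The first finds a subarena $S$ in which the referee can steer the token. In the second, the players dispute who wins $S$.

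At any moment, let $H$ be the graph of the vertices and edges traversed so far, and let $C$ be the set of vertices reachable in $H$ from the current vertex. Every vertex of $H$ reaches the current vertex along the play. Hence $C$ is the strongly connected component of $H$ that contains the token.

\begin{definition}[Poll]
To \emph{poll} a vertex $u\in C$, the referee prescribes the lexicographically first shortest path in $H$ from the current vertex to $u$. A player who deviates from it loses. When the token is at $u$, the owner of $u$ makes one move of his own choice. The vertex he moves to is the \emph{answer}.
\end{definition}

A poll takes at most $n$ moves, and only its last move can change $H$ or $C$ without ending the play.

\paragraph{Phase 1.}
An answer is \emph{inner} if it lies in the set $C$ as it was when the poll began, and \emph{outer} otherwise. A vertex is \emph{finished} once two of its polls have had inner answers. As long as $C$ contains an unfinished vertex, the referee polls the least one.

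\begin{lemma}\label{lem_polls}
Phase~1 consists of at most $4n$ polls.
\end{lemma}

\begin{proof}
There are at most $2n$ inner answers, and they do not change the strongly connected components of $H$. At most $n-1$ answers are new vertices, and each of them adds one component. Every other answer is an old vertex outside $C$. That vertex already reaches the polled one, so the new edge merges at least two components. As $H$ starts with one component, this happens at most $n-1$ times. Finally, at most one poll is cut short by a deviation.
\end{proof}

From now on $H$ denotes the graph at the end of Phase~1, and $S$ denotes the final set $C$. No edge of $H$ leaves $S$, and every vertex of $S$ has been polled, so $S$ is a subarena. Player~$j$ is \emph{mute} if every vertex of $S\cap V_j$ has exactly one successor in $H$.

\begin{lemma}\label{lem_explore}
From every vertex of $W_i$, Player~$i$ can play Phase~1 without losing, and in such a way that the following holds if the phase is completed.
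\begin{enumerate}
\item She wins $S$.
\item If she is mute, then she wins every infinite play in $G[S]$.
\end{enumerate}
\end{lemma}

\begin{proof}
She follows all prescribed paths and gives answers in $W_i$ only. Among these she chooses an outer answer if there is one. Failing that, she uses an edge not yet traversed, if there is one. The opponent cannot leave $W_i$, and prescribed paths use only vertices visited before, so the play stays in $W_i$.

Let $u\in S\cap V_i$. When $u$ gave an inner answer, all its successors in $W_i$ were in $C$, and thus reachable from $u$ along traversed edges. They therefore lie in $S$. So $S$ is an $i$-trap in $W_i$, and she wins it.

If $u$ has two successors in $S$, then two of its edges have been traversed after its second inner answer, because she prefers new edges. So if she is mute, she has only one strategy in $G[S]$. This strategy is winning from every vertex, and every play in $G[S]$ is consistent with it.
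\end{proof}

The second phase depends on whether there is a mute player. If there is one, the other player simply has to exhibit a cycle.

\paragraph{Phase 2 with a mute player.}
Let $j$ be least such that Player~$j$ is mute. The play continues for $n+n^2$ moves. Player~$j$ loses if he uses an edge outside $H$, and Player~$1-j$ loses if he leaves $S$. If the edges used in the last $n^2$ moves form a strongly connected graph, the referee names its vertex set. If they do not, Player~$1-j$ loses.

\begin{lemma}\label{lem_mute}
If some player is mute and both statements of Lemma~\ref{lem_explore} hold for Player~$i$, then she can win Phase~2.
\end{lemma}

\begin{proof}
If $i=j$, she follows $H$. A set named by the referee is the infinity set of some play in $G[S]$, so it belongs to $\F_i$.

If $i=1-j$, let $G'$ be $G[S]$ with Player~$j$ restricted to the edges of $H$. Since she wins $S$, some play in $G'$ has an infinity set $F\in\F_i$. As $F$ induces a strongly connected subgraph of $G'$ with at least one edge, there is a closed walk in $G'$ with vertex set $F$ and between $1$ and $n^2$ edges. She moves along $H$ to this walk, which takes fewer than $n$ moves, and then repeats it. Her opponent must go along or lose. The last $n^2$ moves then use exactly the edges of the walk, and the referee names $F$.
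\end{proof}

If nobody is mute, both players can send bits. To receive a bit from Player~$j$, the referee polls the least vertex of $S\cap V_j$ that has at least two successors in $H$. The least of these successors means $0$, and any other of them means $1$. A player who answers by an edge outside $H$ loses. Thus the token stays in $S$, and every vertex of $S$ can still be polled.

\paragraph{Phase 2 without a mute player.}
The referee keeps a set $X$, initially $S$, and repeats the following round. The token need not be in $X$.
\begin{enumerate}
\item Player~$0$ and then Player~$1$ send a bit saying whether they \emph{object} to $X$. If neither does, the referee names $X$. Otherwise, let $j$ be least such that Player~$j$ objects.
\item Player~$j$ lists one or more vertices. Each entry consists of an $\ell$-bit vertex number and a bit saying whether the list continues. He loses as soon as an entry is outside $X$, repeats an earlier entry, or leaves no vertex of $X$ unlisted. His \emph{proposal} is the set $Y$ of unlisted vertices of $X$. Thus $\emptyset\ne Y\subsetneq X$.
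\item Player~$1-j$ sends a bit saying whether he \emph{accepts} $Y$. If he does, the next round begins with $X:=Y$.
\item Otherwise he \emph{challenges} $Y$ by sending the number of a vertex $u$. He loses if $u\notin Y$. The referee polls $u$ and receives an answer $v$, for which any edge may be used. Player~$j$ loses if
\[
u\in V_j\text{ and }v\notin Y,\qquad\text{or}\qquad u\in V_{1-j}\text{ and }v\in X\setminus Y.
\]
In all other cases Player~$1-j$ loses.
\end{enumerate}

\begin{lemma}\label{lem_dispute}
If nobody is mute, Phase~2 consists of at most $n(\ell+4)$ polls. If moreover Player~$i$ wins $S$, then she can win Phase~2.
\end{lemma}

\begin{proof}
There are at most $n$ rounds, so Steps~1 and~3 take at most $3n$ polls in total. All lists together have at most $n-1$ valid entries. In addition there is at most one invalid entry or challenge, since either ends the play. An entry or a challenge takes at most $\ell+1$ polls. The total is at most $3n+n(\ell+1)$.

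Player~$i$ obeys the rules for polls, bits, and lists, and maintains the invariant that $X$ is a subarena that she wins. She objects exactly if $X\in\F_{1-i}$. So if the referee names $X$, she wins.

Suppose that she has to make the proposal. Then $X\in\F_{1-i}$, and she proposes the $(1-i)$-trap $Y$ from Lemma~\ref{lem_trap}, which is a proper subset of $X$. If it is accepted, the invariant is preserved. If it is challenged at one of her vertices, she answers in $Y$ and wins. If it is challenged at a vertex of her opponent, he has no edge into $X\setminus Y$, and again she wins.

Suppose that her opponent proposes $Y$. If $Y$ is an $i$-trap in $X$, she accepts, and the invariant is preserved. Assume it is not. If some $u\in Y\cap V_i$ has a successor in $X\setminus Y$, she challenges at $u$, moves to that successor, and wins. Otherwise $Y$ is not a subarena, so some $u\in Y$ has no successor in $Y$. Since $u$ does have a successor in $X$, it belongs to her opponent. She challenges at $u$ and wins whatever he answers.
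\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_main}]
By Lemmas~\ref{lem_explore}, \ref{lem_mute}, and~\ref{lem_dispute}, Player~$i$ wins the finite-time game from every vertex of $W_i$. Hence the criterion is sound. Phase~1 takes at most $4n^2$ moves by Lemma~\ref{lem_polls}. Phase~2 takes at most $n+n^2$ moves if there is a mute player, and at most $n^2(\ell+4)$ moves otherwise. Apart from bookkeeping, the referee only computes shortest paths and strongly connected components in graphs of traversed edges.
\end{proof}

\section{A Matching Lower Bound}
\label{sec_lower}

The factor $\log n$ in Theorem~\ref{thm_main} comes from spelling out vertex numbers one bit at a time. We show that no criterion in the sense of Definition~\ref{def_crit} can avoid it.

\begin{theorem}\label{thm_lower}
There is a constant $\gamma>0$ such that, for every sufficiently large $n$, there is an arena $G_n$ with $n$ vertices on which every criterion that is sound for $G_n$ has duration at least $\gamma n^2\log_2n$.
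\end{theorem}

In $G_n$, a lap of the token takes at least $n/2$ moves and gives Player~$0$ at most one binary choice. We first exhibit a communication problem that takes $\Omega(n\log n)$ rounds if one party sends only one bit per round. We then show that a sound criterion solves this problem at one round per lap.

Let $t$ be the largest power of two with $18t^4\le n$, so that $t^4>n/288$. We assume throughout that $t$ is sufficiently large, and put
\[
k=t^3,\qquad r=2tk,\qquad s=\tfrac12k\log_2t,\qquad M=t^2+2r,\qquad T=\tfrac14s(t-2).
\]

Let $D=[t]\times[t]$ be a set of $N=t^2$ \emph{nodes}, where $(j,m)$ lies in \emph{layer} $j$, and let $\Sigma=\{0,\dots,t\}$. Under an assignment $z\colon D\to\Sigma$, a node $d$ in layer $j<t$ with $z(d)\ne0$ \emph{points to} the node $(j+1,z(d))$. All other nodes point nowhere. A \emph{sink} of $z$ is a node that points nowhere and either is $(1,1)$ or is pointed to. Every assignment has a sink, but finding one takes many queries.

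\begin{lemma}\label{lem_query}
An adversary can answer adaptive queries for the values of up to $t-2$ distinct nodes so that, afterwards, every node fails to be a sink of some assignment consistent with the answers.
\end{lemma}

\begin{proof}
The adversary keeps an unqueried node as the \emph{head}, initially $(1,1)$. A query to any other node gets the answer $0$. If the head is queried, he lets it point to an unqueried node of the next layer, which becomes the head. After at most $t-2$ queries, the head lies in a layer $j<t$, and every layer still has two unqueried nodes. Given a node $d$, let the head point to an unqueried node $d'\ne d$, and give the value $0$ to all other unqueried nodes. Then $d'$ is the only sink.
\end{proof}

We now split the assignment between two parties. Let $\Lambda=\{0,1\}^s$, and call the elements of $D\times\Lambda$ \emph{cells}. Alice holds a function $x\colon D\to\Lambda$, and we say that $x$ \emph{uses} the cells $(d,x(d))$. Bob holds a function $y\colon D\times\Lambda\to\Sigma$. Together they define the assignment $z_{x,y}(d)=y(d,x(d))$. A \emph{protocol} is deterministic and proceeds in rounds. In each round Bob sends one of $M$ messages, and then Alice sends one bit.

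\begin{lemma}\label{lem_comm}
There is no protocol with $T$ rounds whose transcript always determines a sink of $z_{x,y}$.
\end{lemma}

\begin{proof}
Let $K=2^{s/4}$. The \emph{density} of a set $\Y$ of inputs for Bob is its size divided by the number of all his inputs.

\emph{Claim.} If $\Y$ has density at least $(2KM)^{-T}$, then there is a set $B$ of at most $KN$ cells with the following property. For every set $P$ of at most $N$ cells outside $B$, every pattern $P\to\Sigma$ is extended by at least a fraction $1/(2K)$ of $\Y$.

To prove this, call a set of at most $N$ cells \emph{poor} if some pattern on it is extended by a smaller fraction of $\Y$. Suppose there are $K$ pairwise disjoint poor sets, and fix such a rare pattern on each. At least half of $\Y$ avoids all $K$ patterns. A uniformly random $y$ avoids them with probability at most $(1-(t+1)^{-N})^K$. Taking logarithms gives
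\[
K(t+1)^{-N}\le\ln2+T\ln(2KM).
\]
The left side equals $t^{t^3/8}(t+1)^{-t^2}$, while the right side is bounded by a polynomial in $t$. This is impossible for large $t$. So a maximal family of pairwise disjoint poor sets has fewer than $K$ members. Its union $B$ meets every poor set, which proves the claim.

Now fix a protocol. For $q=0,\dots,T$ we construct non-empty sets $\X$ and $\Y$ of inputs such that all pairs in $\X\times\Y$ produce the same transcript in the first $q$ rounds. Along the way we query the adversary of Lemma~\ref{lem_query} on a set $I$ of nodes, obtaining answers $\zeta\colon I\to\Sigma$. We maintain the following invariants.
\begin{enumerate}
\item[(a)] All $x\in\X$ agree on $I$, and $|\X|\ge2^{sN-2q-s|I|/2}$.
\item[(b)] Each cell $(d,\lambda)$ with $d\notin I$ is used by at most a fraction $2^{-s/2}$ of $\X$.
\item[(c)] The set $\Y$ has density at least $(2KM)^{-q}$, and $z_{x,y}$ extends $\zeta$ for all $(x,y)\in\X\times\Y$.
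\end{enumerate}
Invariant~(a) also gives $|\X|\le2^{s(N-|I|)}$, and therefore $|I|\le4q/s\le t-2$. For $q=0$, take all inputs and $I=\emptyset$.

To pass from $q<T$ to $q+1$, restrict $\Y$ to the inputs on which Bob sends his most frequent next message. Then restrict $\X$ to the inputs on which Alice sends her most frequent reply. This shrinks the two sets by factors of at most $M$ and $2$, respectively. Take $B$ from the claim for the new $\Y$. Discard every $x\in\X$ that uses a cell $(d,\lambda)\in B$ with $d\notin I$. By~(b), the discarded fraction is at most $KN\cdot2\cdot2^{-s/2}=2N/K\le1/2$. So~(a) holds for $q+1$.

Next, as long as some cell $(d,\lambda)$ violates~(b), keep only those $x$ that use it, and add $d$ to $I$. Each such step preserves~(a), and at the end~(b) holds. In particular, we still have $|I|\le t-2$. The cells fixed in these steps lie outside $B$, because they are used by inputs that were not discarded. Query the adversary on their nodes, and keep only those $y\in\Y$ that carry his answers on these cells. By the claim, this shrinks $\Y$ by a factor of at most $2K$. So~(c) holds for $q+1$.

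After $T$ rounds, the common transcript determines a node $d^*$. Take $B$ for the final $\Y$. By~(b), some $x\in\X$ uses no cell $(d,\lambda)\in B$ with $d\notin I$. By the claim and~(c), every assignment extending $\zeta$ equals $z_{x,y}$ for this $x$ and some $y\in\Y$. By Lemma~\ref{lem_query}, $d^*$ fails to be a sink of one of these assignments.
\end{proof}

To turn this problem into a game, we store Alice's values in sets of vertices. Traps can only shrink, so a stored value must be overwritten by deleting vertices. The next lemma provides a write-once memory code in the sense of~\cite{RS82}. It stores $\frac12\log_2t$ bits per deleted element, and this is the source of the logarithm in Theorem~\ref{thm_lower}.

\begin{lemma}\label{lem_wom}
There is a function $\delta\colon2^{[r]}\to\Lambda$ such that, for every $Q\subseteq[r]$ with $|Q|\ge tk$ and every $\lambda\in\Lambda$, some $Q'\subseteq Q$ with $|Q'|=|Q|-k$ satisfies $\delta(Q')=\lambda$.
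\end{lemma}

\begin{proof}
Choose $\delta$ uniformly at random. For given $Q$ and $\lambda$ there are at least $\binom{tk}{k}\ge t^k=|\Lambda|^2$ candidates $Q'$, so all of them fail with probability at most $e^{-|\Lambda|}$. For large $t$ we have $2^r|\Lambda|e^{-|\Lambda|}<1$, and the union bound applies.
\end{proof}

The arena $G_n$ has a vertex $b_d$ for each $d\in D$, two vertices $a_e$ and $c_e$ for each $e\in\{0,1\}\times[r]$, and vertices $p_1,\dots,p_L$, where $L=n-t^2-8t^4\ge n/2$. Its edges are
\[
p_1\to p_2\to\dots\to p_L,\qquad p_L\to b_d\to p_1,\qquad p_L\to c_e\to p_1,\qquad c_e\to a_e\to p_1.
\]
Player~$0$ owns the vertices $c_e$, and Player~$1$ owns all others. The vertex $p_L$ has $M$ successors.

Every infinite play runs through $p_1\cdots p_L$. Hence every subarena contains this path, and under each winning condition the winner at $p_1$ wins all of $V$. We also record four immediate facts about a subarena $X$.
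\begin{itemize}
\item A $0$-trap in $X$ that contains all $c$-vertices contains all $a$-vertices of $X$.
\item A $1$-trap in $X$ contains all $b$-vertices and all $c$-vertices of $X$.
\item Deleting $a$-vertices from $X$ yields a $1$-trap in $X$.
\item If $X$ contains a $c$-vertex, then deleting a $b$-vertex yields a $0$-trap in $X$.
\end{itemize}

A set $F\subseteq V$ has \emph{stage} $j\in\{0,\dots,t\}$ if it contains all $c$-vertices and the $b$-vertices missing from it are exactly $b_{d_1},\dots,b_{d_j}$, where $d_h$ lies in layer $h$ and, if $j\ge1$, $d_1=(1,1)$. It is \emph{regular} if it has a stage $j\ge1$. Its two \emph{registers} are
\[
Q_g(F)=\{m\in[r]\mid a_{(g,m)}\in F\}\qquad(g=0,1),
\]
and we write $\lambda_h(F)=\delta(Q_{h\bmod2}(F))$. The registers will be written alternately. Accordingly, $F$ is \emph{$j$-filled} if
\[
|Q_g(F)|=r-k\cdot|\{h\in[j]\mid h\bmod2=g\}|\qquad(g=0,1).
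\]
A regular set of stage $j$ has the \emph{current cell} $(d_j,\lambda_j(F))$ and, if $j\ge2$, the \emph{previous cell} $(d_{j-1},\lambda_{j-1}(F))$. It is \emph{complete} if it is $j$-filled. Under Bob's input $y$, a cell $(d,\lambda)$ points wherever the node $d$ points when it has the value $y(d,\lambda)$.

\begin{definition}[The families $\A_x$ and $\B_y$]
The family $\A_x$ consists of all sets that are not regular, and all complete sets whose current cell and previous cell (if any) are used by $x$.

The family $\B_y$ consists of all regular sets that are not complete, and all complete sets of any stage $j$ for which, under $y$, the current cell points nowhere and the previous cell (if any) points to $d_j$.
\end{definition}

A set in $\A_x\cap\B_y$ must be complete. If its stage is $j$, then $d_j$ is a sink of $z_{x,y}$, and this node can be read off the set alone.

\begin{lemma}\label{lem_alice}
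If $\F_0=\A_x$, then Player~$0$ wins $V$.
\end{lemma}

\begin{proof}
Suppose that Player~$1$ wins $V$. The set $V$ has stage $0$, is $0$-filled, and belongs to $\A_x$. Let $X$ be minimal among the subarenas won by Player~$1$ that are equal to $V$ or are complete members of $\A_x$. Let $j$ be its stage.

By Lemma~\ref{lem_trap}, Player~$1$ wins a $0$-trap $Y$ in $X$ with $Y\notin\A_x$. The set $Y$ is regular, so it contains all $c$-vertices and hence all $a$-vertices of $X$. As $Y\ne X$, it has a stage $j'>j$, and its nodes $d_1,\dots,d_{j'}$ extend those of $X$.

Starting from $Y$, for $h=j+1,\dots,j'$ in turn, delete $k$ elements of register $h\bmod2$ so that $\delta$ maps it to $x(d_h)$. Lemma~\ref{lem_wom} allows this, since no register drops below $r-tk=tk$ elements. The resulting set $X'$ is complete, and $x$ uses its current cell. Its previous cell, if any, was either just written or is the current cell of $X$, so $x$ uses it too. Thus $X'\in\A_x$. Since $X'$ is a $1$-trap in $Y$, Player~$1$ wins it. This contradicts the minimality of $X$.
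\end{proof}

\begin{lemma}\label{lem_bob}
If $\F_1=\B_y$, then Player~$1$ wins $V$.
\end{lemma}

\begin{proof}
Suppose that Player~$0$ wins $V$. Call a subarena \emph{pending} if Player~$0$ wins it, it has a stage $j\ge1$, it is $(j-1)$-filled, and its previous cell (if any) points to $d_j$. The set $V\setminus\{b_{(1,1)}\}$ is pending. Let $X$ be a minimal pending set, and let $j$ be its stage.

By Lemma~\ref{lem_trap}, Player~$0$ wins a $1$-trap $Y$ in $X$ with $Y\notin\B_y$. The set $Y$ has the same $b$-vertices and $c$-vertices as $X$. It is therefore regular of stage $j$, and hence complete. Register $(j-1)\bmod2$ has the same size in $X$ and in $Y$, so it is unchanged. Thus the previous cell of $Y$, if any, points to $d_j$. Since $Y\notin\B_y$, the current cell of $Y$ points to some node $d_{j+1}$. Now $Y\setminus\{b_{d_{j+1}}\}$ is a $0$-trap in $Y$, so Player~$0$ wins it. It is pending and smaller than $X$, a contradiction.
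\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_lower}]
Let $R$ be sound for $G_n$. By Lemma~\ref{lem_alice}, for each $x$ we can fix a strategy $\sigma_x$ with which Player~$0$ wins the finite-time game with $\F_0=\A_x$ from $p_1$. By Lemma~\ref{lem_bob}, for each $y$ we can fix a strategy $\tau_y$ with which Player~$1$ wins the finite-time game with $\F_1=\B_y$ from $p_1$.

Let $w$ be the stopped play of $\sigma_x$ against $\tau_y$. It is a play of both games, and it is won by Player~$0$ in the first and by Player~$1$ in the second. So $R(w)$ is neither $\win_0$ nor $\win_1$. It is a set in $\A_x\cap\B_y$, and thus determines a sink of $z_{x,y}$.

Alice and Bob can produce $w$ using one round for each lap from $p_1$ back to $p_1$. Bob announces the move of $\tau_y$ at $p_L$. If it leads to a vertex $c_e$, Alice announces the move of $\sigma_x$ there. Messages that are not needed are filled with a fixed value. Each lap has more than $L$ moves. So if the duration of $R$ were at most $LT$, then $T$ rounds would suffice, contrary to Lemma~\ref{lem_comm}. The duration therefore exceeds
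\[
LT\ge\frac n2\cdot\frac{(t-2)\,t^3\log_2t}{8},
\]
which is $\Omega(n^2\log n)$ because $t^4>n/288$.
\end{proof}

\section{Conclusion}
\label{sec_conc}

For a referee who knows the owners of the vertices, has no access to the winning condition, and ends the play by naming a set or a winner, the optimal worst-case duration of a Muller game is $\Theta(n^2\log n)$. Knowing the edges saves him at most a constant factor in the worst case. The short plays do not make the game easy for the players, who still have to find the traps of Lemma~\ref{lem_trap}.

Three questions remain open. For a referee who knows the winning condition and the owners but not the edges, our bounds are $n^2/4$ and $O(n^2\log n)$. For segment criteria, the optimal base of the exponential lies between $2^{1/3}$ and $2$. Finally, we do not know whether a sound criterion of polynomial duration can be made independent of the partition $(V_0,V_1)$, as the criterion of Theorem~\ref{thm_cycle} is.

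\begin{thebibliography}{99}

\bibitem{AR14}
B.~Aminof and S.~Rubin.
First cycle games.
arXiv:1404.0843, 2014.

\bibitem{CKLM18}
A.~Chattopadhyay, M.~Kouck\'y, B.~Loff, and S.~Mukhopadhyay.
Simulation beats richness: new data-structure lower bounds.
In \emph{STOC}, 2018.

\bibitem{FZ10}
J.~Fearnley and M.~Zimmermann.
Playing Muller games in a hurry.
In \emph{GandALF}, 2010. arXiv:1006.1410.

\bibitem{FZ12}
J.~Fearnley and M.~Zimmermann.
Playing Muller games in a hurry.
\emph{International Journal of Foundations of Computer Science} 23(3):649--668, 2012.

\bibitem{FrZ12}
W.~Fridman and M.~Zimmermann.
Playing pushdown parity games in a hurry.
arXiv:1210.2458, 2012.

\bibitem{GPW17}
M.~G\"o\"os, T.~Pitassi, and T.~Watson.
Query-to-communication lifting for BPP.
In \emph{FOCS}, 2017.

\bibitem{GPRT14}
A.~Grinshpun, P.~Phalitnonkiat, S.~Rubin, and A.~Tarfulea.
Alternating traps in Muller and parity games.
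\emph{Theoretical Computer Science} 521, 2014. arXiv:1303.3777.

\bibitem{GH82}
Y.~Gurevich and L.~Harrington.
Trees, automata, and games.
In \emph{STOC}, 1982.

\bibitem{KW90}
M.~Karchmer and A.~Wigderson.
Monotone circuits for connectivity require super-logarithmic depth.
\emph{SIAM Journal on Discrete Mathematics} 3(2):255--265, 1990.

\bibitem{LMMPZ22}
S.~Lovett, R.~Meka, I.~Mertz, T.~Pitassi, and J.~Zhang.
Lifting with sunflowers.
In \emph{ITCS}, 2022.

\bibitem{M93}
R.~McNaughton.
Infinite games played on finite graphs.
\emph{Annals of Pure and Applied Logic} 65(2):149--184, 1993.

\bibitem{M00}
R.~McNaughton.
Playing infinite games in finite time.
In \emph{A Half-Century of Automata Theory}. World Scientific, 2000.

\bibitem{NRZ12}
D.~Neider, R.~Rabinovich, and M.~Zimmermann.
Down the Borel hierarchy: solving Muller games via safety games.
arXiv:1210.2457, 2012.

\bibitem{RM99}
R.~Raz and P.~McKenzie.
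Separation of the monotone NC hierarchy.
\emph{Combinatorica} 19(3):403--435, 1999.

\bibitem{RS82}
R.~L.~Rivest and A.~Shamir.
How to reuse a ``write-once'' memory.
\emph{Information and Control} 55:1--19, 1982.

\bibitem{Z98}
W.~Zielonka.
Infinite games on finitely coloured graphs with applications to automata on infinite trees.
\emph{Theoretical Computer Science} 200:135--183, 1998.

\bibitem{Zy26}
K.~\.Zyndul.
Lasso games.
In \emph{GandALF}, EPTCS 454, pages 200--216, 2026. arXiv:2610.15480.

\end{thebibliography}

\end{document}
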